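# Caution Can Cause Policy Oscillation: Sharp Stability Thresholds for KL Regularization and Policy Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy interpolation and Kullback–Leibler (KL) regularization are standard remedies for policy oscillation, and cautious policy programming (CPP) combines them. In this paper, we prove that either remedy can create oscillation where plain value iteration has none. We consider state aggregations that represent the optimal action values exactly. Let $\gamma$ be the discount factor, $\zeta$ the interpolation coefficient, and $\alpha$ the exponent of the previous policy in the KL-regularized update. CPP converges on every such problem if $\gamma(1+\max\{\alpha,1-\zeta\})<1$. If this quantity exceeds one, there is a finite problem on which the return of on-policy CPP alternates forever between nearly the best and nearly the worst possible value. We also find the exact threshold for each remedy when the value estimate is updated slowly. KL regularization is stable at every discount factor exactly when the values move no faster than the policy. Slowing the values does not change the threshold for interpolation.

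## 1. Introduction

Reinforcement learning (RL) with function approximation often produces policies whose performance rises and falls without settling [2, 3]. The usual response is to change the policy less. Conservative policy iteration mixes the greedy policy with the current one [4, 5]. KL-regularized value iteration penalizes the distance between consecutive policies [6–9]. Zhu, Kitamura and Matsubara [1] combine the two in CPP.

The theory behind these methods assumes accurate advantages, or bounds performance by the regression errors made during learning. In an actual run, the policy determines the data, the data determine the errors, and the errors determine the next policy. Those bounds do not say whether caution stabilizes this loop.

We study the loop in a favorable case: states are aggregated, and aggregated states have equal optimal action values. Plain fitted value iteration then converges however the data are weighted. We ask whether its cautious versions keep this property. Our contributions are as follows:

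- We determine the convergence threshold of CPP with constant coefficients. At $\gamma=0.99$, the guarantee is lost once $\alpha$ or $1-\zeta$ exceeds $1/99$.
- Above the threshold, we construct a fixed environment where the return crosses almost its entire range at every late iteration. The run is on-policy, has no sampling noise, and starts from the uniform policy and zero values.
- We separate the two remedies, and characterize the parameters for which CPP converges at every discount factor.

Sections 2 and 3 give related work and definitions. Section 4 states the results, Section 5 gives a small example, and Sections 6 and 7 discuss and conclude. Proofs are in the Appendix.

## 2. Related Work

Examples of policy oscillation appear in [2, 3, 14–16], and [17] shows that a coarse Q-learning recursion can fail to converge. To our knowledge, these examples use function classes that do not contain the optimal values. Van Roy [18] bounds the loss of fixed points of on-policy value iteration with aggregation. Russo [16] obtains a similar guarantee for policy gradient when the values of *all* aggregated policies are well approximated.

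When only the optimal values are representable, unregularized value iteration and Q-learning are known to be sound [11–13]. KL regularization and the related gap-increasing operators preserve optimality under exact updates [7, 10] and average the regression errors [6, 8]. We show that they can nevertheless destroy convergence in the setting of [11–13]. Eshwar et al. [23] obtain guarantees for conservative updates by replacing the evaluation step, whereas we keep ordinary regression.

Our lower bound draws on two earlier ideas. Williams and Baird [19] showed that evaluating a stale policy can make tabular policy iteration cycle under an adversarial update order. Robust control shows that small-gain conditions can be necessary against time-varying perturbations [20]. Here all updates are synchronous, and the algorithm's own state distribution has to generate the perturbation. Smoothing the value estimate was proposed in [21, 22]. We determine how much smoothing is needed in our setting.

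## 3. Preliminary

### 3.1. Entropy-regularized RL

Consider a finite Markov decision process (MDP) with kernel $P$, real rewards $r$, discount factor $\gamma\in(0,1)$ and a fixed initial state. Action sets may depend on the state. Let $d^\pi$ be the normalized discounted state distribution of $\pi$. For a temperature $\tau>0$, the return is
$$J(\pi)=\mathbb E_{s\sim d^\pi,\,a\sim\pi}\big[r(s,a)-\tau\log\pi(a|s)\big].$$
The optimal quantities satisfy $Q^*=r+\gamma PV^*$, $V^*=\tau\log\sum_a\exp(Q^*/\tau)$ and $\pi^*=\exp((Q^*-V^*)/\tau)$. Telescoping $V^*$ along a trajectory gives the standard identity
$$J(\pi^*)-J(\pi)=\mathbb E_{s\sim d^\pi}\big[\tau\,\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s))\big].\tag{1}$$

An *instance* is an MDP with a partition of its states into *cells*. States in a cell share an action set. Policies and value estimates produced by the algorithm are constant on cells. Let $\bar Q$ be a cellwise constant function closest to $Q^*$, and put $\epsilon=\|\bar Q-Q^*\|_\infty$. The instance is *realizable* if $\epsilon=0$.

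### 3.2. Cautious Policy Programming

Fix a KL weight $\sigma\ge0$, and put $\alpha=\sigma/(\tau+\sigma)$ and $\beta=1/(\tau+\sigma)$. Fix also $\zeta,\eta\in(0,1]$, and write $H$ for entropy. From a policy $\pi_0$ of full support and values $v_0$, iteration $K\ge1$ computes in every cell $C$
$$
\begin{aligned}
q_K(C,a)&=\sum_{s\in C}\mu_K(s|C,a)\,\big[r(s,a)+\gamma(Pv_{K-1})(s,a)\big],\\
\pi_K^+&\propto\pi_{K-1}^{\alpha}\exp(\beta q_K),\\
\pi_K&=\zeta\pi_K^++(1-\zeta)\pi_{K-1},\\
v_K&=(1-\eta)v_{K-1}+\eta\big[\langle\pi_K,q_K\rangle+\tau H(\pi_K)-\sigma\mathrm{KL}(\pi_K\|\pi_{K-1})\big].
\end{aligned}\tag{2}
$$
The first line is least-squares regression with probability weights $\mu_K$. The run is *on-policy* if $\mu_K(s|C,a)=d^{\pi_{K-1}}(s)/d^{\pi_{K-1}}(C)$.

With $\eta=1$, this is the second scheme of [1], with one evaluation sweep and a constant coefficient. Its projection onto Boltzmann policies is exact here. Taking also $\zeta=1$ gives conservative value iteration [7], and then $\alpha=0$ gives plain soft value iteration. The parameter $\eta$ lets the value estimate move slowly.

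## 4. Main Results

### 4.1. The Gain of a Cautious Update

Define $\bar V,\bar\pi$ from $\bar Q$ as $V^*,\pi^*$ are defined from $Q^*$. The errors of the algorithm are
$$u_K=\bar Q-q_K,\qquad e_K=\bar V-v_K,\qquad x_K=\tau\log(\pi_K/\bar\pi).$$
Write $\operatorname{sp}$ for the largest entry of a vector minus its smallest. Within one cell, the last three lines of (2) turn the *inputs* $u_K$ into the errors $e_K$. A greedy backup never enlarges these errors. A cautious backup can enlarge them, because it evaluates old decisions with new values. The relevant factor is
$$
\Gamma=\begin{cases}
1+\max\{\alpha,1-\zeta\},&\zeta<1,\\[4pt]
\max\left\{1,\dfrac{\eta(1+\alpha)}{1-\alpha+\alpha\eta}\right\},&\zeta=1.
\end{cases}\tag{3}
$$

**Lemma 1.** *In a cell, suppose that $\operatorname{sp}x_0\le U$ and that all inputs lie in $[0,U]$. Then $0\le\liminf e_K\le\limsup e_K\le\Gamma U$.*

*Proof.* See Appendix A.2.

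### 4.2. Convergence Below the Threshold

**Theorem 2.** *Let $\gamma\Gamma<1$. For every instance, initialization and sequence of regression weights,*
$$\limsup_{K\to\infty}\big[J(\pi^*)-J(\pi_K)\big]\le\frac{6\epsilon}{1-\gamma\Gamma}.$$
*If the instance is realizable, then $\pi_K\to\pi^*$.*

*Proof.* See Appendix A.3.

### 4.3. Oscillation Above the Threshold

**Theorem 3.** *Suppose that one of the following holds:*

- *(a) $\gamma(2-\zeta)>1$;*
- *(b) $\eta=1$ and $\gamma(1+\alpha)>1$;*
- *(c) $\zeta=1$ and $\gamma\Gamma>1$.*

*For every $\tau>0$ and $\xi\in(0,1/2)$, there is a realizable instance with $\mathcal R:=J(\pi^*)-\min_\pi J(\pi)>0$ and the following property. The on-policy run from uniform $\pi_0$ and $v_0=0$ satisfies, for all large $K$,*
$$
J(\pi^*)-J(\pi_K)\le\xi\mathcal R\quad(K\text{ odd}),\qquad
J(\pi^*)-J(\pi_K)\ge(1-\xi)\mathcal R\quad(K\text{ even}).
$$

*Proof.* See Appendices A.4 and A.5.

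Plain soft value iteration has $\Gamma=1$, so it converges to $\pi^*$ on these same instances.

### 4.4. Which Forms of Caution Are Stable

Call the parameters *stable at $\gamma$* if every on-policy run on every realizable instance converges to $\pi^*$.

**Corollary 4.**

1. *If $\eta=1$, or $\zeta=1$, or $\alpha\le1-\zeta$, then the parameters are stable when $\gamma\Gamma<1$ and unstable when $\gamma\Gamma>1$.*
2. *Arbitrary parameters are stable at every $\gamma<1$ if and only if $\zeta=1$ and $\eta\le1-\alpha$.*

*Proof.* In each case of part 1, $\gamma\Gamma>1$ implies a hypothesis of Theorem 3. For part 2, hypothesis (a) holds for $\gamma$ near one whenever $\zeta<1$. When $\zeta=1$, we have $\Gamma=1$ exactly when $\eta\le1-\alpha$. ∎

| Method | Stability condition, sharp except at equality |
|---|---|
| CPP ($\eta=1$) | $\gamma(1+\max\{\alpha,1-\zeta\})<1$ |
| Interpolation alone, any $\eta$ | $\gamma(2-\zeta)<1$ |
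| KL regularization alone | $\eta(\gamma+\gamma\alpha-\alpha)<1-\alpha$ |

## 5. A Didactic Example

An eight-state MDP shows the mechanism. Take $\zeta=\eta=1$ and the limit $\tau\to0$ with $\alpha$ fixed, fitting all actions at visited states. The policy then maximizes an exponential average of past $q$'s with memory $\alpha$. While its choice is unchanged, $v$ is the current $q$-value of that choice.

There are three cells $Z,R_0,R_1$ and a sink. In $R_0$ and $R_1$, action $a_0$ is free and action $b$ costs $1-\gamma$. All other rewards are zero. Thus $V^*=0$, and the instance is realizable.

The initial state lies in $Z$. Its action $k\in\{0,1\}$ leads uniformly to the three states of *layer* $k$, one in each cell. Within layer $k$:

- In $R_k$, both actions lead to $R_{1-k}$.
- In $R_{1-k}$, action $a_0$ loops and $b$ leads to the sink.
- In $Z$, action $1-k$ leads to the sink and action $k$ leads to $R_{1-k}$.

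Suppose the policy selects layer $k$, plays $b$ in both $R$-cells, and has $v(R_{1-k})=-1$. Regression sees only layer $k$. In $R_{1-k}$, it favors $b$ by $2\gamma-1$. In $R_k$, it correctly disfavors $b$ by $1-\gamma$. When these gaps alternate, the smaller value of their periodic exponential average is
$$\frac{\alpha(2\gamma-1)-(1-\gamma)}{1+\alpha}.$$
If this is positive, the policy keeps $b$. Then $v(R_k)=-(1-\gamma)-\gamma=-1$, so the error has moved to the other cell without shrinking. The gaps in $Z$ alternate with equal magnitude, which switches the layer at every iteration. At $\gamma=0.99$, this cycle exists for every $\alpha>1/98$.

## 6. Discussion

The weights reported for deep CPP in [1] give $\alpha\approx0.075$ in our notation, and Munchausen DQN [9] uses $\alpha=0.9$. At $\gamma=0.99$ and $\eta=1$, both exceed the threshold. This is a worst-case statement about (2). It does not show that the same mechanism occurs on Atari games.

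The results also bear on the two uses of interpolation proposed in [1]. Theorem 2 allows arbitrary weights, so interpolating only to collect data never invalidates its guarantee. Interpolating inside the backup can destroy convergence. A design that converges at every discount factor therefore uses KL regularization in the backup, takes $\eta\le1-\alpha$, and uses interpolation only for behavior.

There are limitations. The lower bound concerns constant coefficients and exact regression. Its general instances are large, and their range of returns can be small compared with their largest reward. We do not settle the boundary $\gamma\Gamma=1$. When $\eta<1$, $\zeta<1$ and $\alpha>1-\zeta$, we prove stability for $\gamma<1/(1+\alpha)$ and instability for $\gamma>1/(2-\zeta)$, and leave the interval between them open.

## 7. Conclusion

Small policy steps can turn a convergent algorithm into an oscillating one, even when the optimal values are exactly representable. We found the threshold at which this happens for CPP and for each of its ingredients. Of the two ingredients, only KL regularization can be stabilized at every discount factor by slowing the value estimate.

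## Appendix A

### A.1. Identities in One Cell

Fix a cell with action set $A$, and define
$$f_K(p)=\langle p,u_K\rangle+\tau\mathrm{KL}(p\|\bar\pi)+\sigma\mathrm{KL}(p\|\pi_{K-1}).$$
Since $\bar Q=\bar V+\tau\log\bar\pi$, the policy $\pi_K^+$ minimizes $f_K$, and
$$e_K=(1-\eta)e_{K-1}+\eta f_K(\pi_K).\tag{A1}$$
Convexity gives $f_K(\pi_K)\le f_K(\pi_{K-1})$. Hence
$$\langle\pi_K,u_K\rangle+\tau\mathrm{KL}(\pi_K\|\bar\pi)\le f_K(\pi_K)\le\langle\pi_{K-1},u_K\rangle+\tau\mathrm{KL}(\pi_{K-1}\|\bar\pi).\tag{A2}$$

**Odds.** Put $\ell_K(a,b)=\tau\log(\pi_K(a)/\pi_K(b))$, and define $\ell_K^+$ and $x_K^+$ from $\pi_K^+$ in the same way as $\ell_K$ and $x_K$. Then
$$\ell_K^+(a,b)=\alpha\ell_{K-1}(a,b)+(1-\alpha)\big(q_K(a)-q_K(b)\big).\tag{A3}$$
The odds $O_K=\pi_K(a)/\pi_K(b)$ are a convex combination of $O_{K-1}$ and the odds under $\pi_K^+$. The latter have weight $\zeta\pi_K^+(b)/\pi_K(b)\ge\zeta\pi_K^+(b)$. Thus $\ell_K$ lies between $\ell_{K-1}$ and $\ell_K^+$, and
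$$\operatorname{sp}x_K,\ \operatorname{sp}x_K^+\le\max\{\operatorname{sp}x_{K-1},\operatorname{sp}u_K\}.\tag{A4}$$
If $q_K(a)-q_K(b)\le z$, convexity of the exponential also gives
$$\big(O_K-\exp(z/\tau)\big)_+\le\big(1-(1-\alpha)\zeta\pi_K^+(b)\big)\big(O_{K-1}-\exp(z/\tau)\big)_+.\tag{A5}$$

**Nearly greedy actions.** Put $D_K(a)=-\tau\log\pi_K(a)$. If $q_K(a)\ge\max q_K-\delta$, then $\pi_K(a)\ge\zeta\pi_{K-1}(a)^\alpha\exp(-\beta\delta)/|A|$. Therefore
$$D_K(a)\le\alpha D_{K-1}(a)+(1-\alpha)\delta+\tau\log(|A|/\zeta).\tag{A6}$$

**The case $\zeta=1$.** Set
$$h_0=\max x_0-x_0,\qquad h_K=\alpha h_{K-1}+(1-\alpha)u_K,\qquad\phi_K=-\tau\log\langle\bar\pi,\exp(-h_K/\tau)\rangle.$$
Then $\pi_K=\bar\pi\exp((\phi_K-h_K)/\tau)$, and substitution gives $f_K(\pi_K)=(\phi_K-\alpha\phi_{K-1})/(1-\alpha)$. With $\lambda=\eta/(1-\alpha)$, equation (A1) becomes
$$e_K-\lambda\phi_K=(1-\eta)(e_{K-1}-\lambda\phi_{K-1})+\eta(1-\lambda)\phi_{K-1}.$$
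Writing $w_i=\eta(1-\eta)^{i-1}$, we obtain
$$e_K=\lambda\phi_K+(1-\lambda)\sum_{i=1}^Kw_i\phi_{K-i}+(1-\eta)^K(e_0-\lambda\phi_0).\tag{A7}$$
When $\lambda>1$, summing a geometric series gives
$$\lambda-(\lambda-1)\sum_{i\ge1}w_i\alpha^i=\Gamma.\tag{A8}$$

### A.2. Proof of Lemma 1

The lower bound follows from (A1) and $f_K\ge0$.

For the upper bound, put $D=\tau\mathrm{KL}(\pi_{K-1}\|\bar\pi)$. By (A4),
$$D+\tau\mathrm{KL}(\bar\pi\|\pi_{K-1})=\langle\pi_{K-1}-\bar\pi,x_{K-1}\rangle\le U.$$
Use convexity, and compare the minimizer $\pi_K^+$ with both $\pi_{K-1}$ and $\bar\pi$. This gives
$$f_K(\pi_K)\le U+(1-\zeta)D+\zeta\min\Big\{D,\frac{\alpha}{1-\alpha}(U-D)\Big\}.$$
The right side is piecewise linear in $D\in[0,U]$, with its kink at $\alpha U$. Its values at $0,\alpha U,U$ are $U,(1+\alpha)U,(2-\zeta)U$. With (A1), this proves the case $\zeta<1$.

Now let $\zeta=1$. All $h_K$ and $\phi_K$ lie in $[0,U]$. If $\lambda\le1$, then (A7) gives $\limsup e_K\le U$. If $\lambda>1$, note that $h_K\le h_{K-i}+(1-\alpha^i)U$. Hence $\phi_{K-i}\ge\phi_K-(1-\alpha^i)U$. Substituting in (A7), and using $\phi_K\le U$ and (A8), gives $\limsup e_K\le\Gamma U$. ∎

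### A.3. Proof of Theorem 2

We have $\|\bar V-V^*\|_\infty\le\epsilon$. Subtracting the first line of (2) from $\bar Q$ shows that
$$u_K(C,a)\text{ is within }2\epsilon\text{ of }\ \gamma\sum_{s\in C}\mu_K(s|C,a)(Pe_{K-1})(s,a).\tag{A9}$$
Since $\mathrm{KL}(\cdot\|\bar\pi)$ is bounded, (A1), (A2) and (A9) imply that $e_K$ and $u_K$ are bounded. By (A4), all probabilities $\pi_K^+(b)$ are then bounded away from zero.

Let $u^-=\liminf\min u_K$ and $u^+=\limsup\max u_K$, with extrema over all cells and actions. Define $e^\pm$ likewise, and put $U=u^+-u^-$. Apply (A5) with any $z>\bar Q(a)-\bar Q(b)+U$. It gives $\limsup\operatorname{sp}x_K\le U$ in every cell.

Adding a constant to all inputs leaves the policies unchanged and shifts $f_K$ by that constant. We may therefore apply Lemma 1 from a late iteration, with arbitrarily small slack. It gives $e^-\ge u^-$ and $e^+\le u^-+\Gamma U$. By (A9),
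$$U\le4\epsilon+\gamma(e^+-e^-)\le4\epsilon+\gamma\Gamma U.$$
Finally, $\tau\mathrm{KL}(\pi_K\|\pi^*)\le\operatorname{sp}x_K+2\epsilon$ at every state. Both claims follow, the first by (1). ∎

### A.4. Input Sequences That Amplify Errors

In the rest of the Appendix, $\gamma,\alpha,\zeta,\eta$ are fixed and $o(1)$ refers to $\tau\to0$. Put $M=2/(1-\gamma)$.

A cell has *costs* $\Delta:A\to[0,\gamma)$ if $\min\Delta=0$ and $\bar\pi\propto\exp(-\Delta/\tau)$. In such a cell, $q_K=-\Delta-u_K$ up to a constant, and
$$|\tau\mathrm{KL}(p\|\bar\pi)-\langle p,\Delta\rangle|\le\tau\log|A|,\qquad|\phi_K-\min(\Delta+h_K)|\le\tau\log|A|.\tag{A10}$$

An input $u$ *follows* $B\subseteq A$ with tolerance $\delta\in(0,\gamma)$ if

- its entries on $B$ lie in $[\gamma-\delta,M]$ and differ from each other by at most $\delta$, and
- its other entries lie in $[0,\delta]$.

Such inputs preserve $\operatorname{sp}x\le M$ by (A4). In particular, $D_K(a)\le M+2$ for small $\tau$.

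**Lemma 5.** *Let a cell have two actions $a_0,b$, with costs $0$ and $\Delta$. Suppose $g=\gamma-\Delta-2\delta>0$. There is a constant $c$ such that the following holds for small $\tau$. If $\operatorname{sp}x_0\le M$, the first $K$ inputs follow $\{a_0\}$, and $K\ge c/\tau$, then*
$$\pi_K(a_0)/\pi_K(b)\le2\exp(-g/\tau).$$

*Proof.* At every step, $q(b)-q(a_0)\ge g$. Apply (A6) to $b$ with zero tolerance. After a number of steps independent of $\tau$, we have $\alpha D(b)\le(1-\alpha)g$. From then on, (A3) gives $\pi^+(b)\ge1/2$. So (A5), with $z=-g$, contracts by the factor $1-(1-\alpha)\zeta/2$. The odds are at most $\exp((M+1)/\tau)$, so $O(1/\tau)$ further steps suffice. ∎

**Lemma 6.** *Assume a hypothesis of Theorem 3. There are an action set $A$, costs that are not all zero, and a tolerance, all independent of $\tau$, with the following property. For small $\tau$, there are sets $B_1,\dots,B_n\subseteq A$ with $n=O(1/\tau)$ such that*
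$$\operatorname{sp}x_0\le M,\quad e_0\ge0,\quad u_i\text{ follows }B_i\text{ for all }i\quad\Longrightarrow\quad e_n\ge1.$$

*Proof.* In each case $a_0$ denotes the action of cost zero.

**Case (a).** Choose $\Delta<\gamma$ with $\Delta+\gamma(1-\zeta)>1$. Take actions $a_0,b_1,\dots,b_{2m}$, where each $b_j$ costs $\Delta$. We take $m$ large and $\delta$ small.

Begin by repeating $\{a_0\}$. Every $b_j$ is then within $\delta$ of greedy. By (A6), a number of steps independent of $\tau$ gives $D(b_j)\le2\delta$ for all $j$.

Next use $A\setminus\{b_j\}$ for $j=1,\dots,2m$. Each update retains at least a fraction $1-\zeta>0$ of every probability, so all $D(b_j)$ stay below $3\delta$. At step $j$, equation (A3) gives, for every $a\ne b_j$,
$$\ell^+(b_j,a)\ge-3\delta+(1-\alpha)(\gamma-\Delta-2\delta)>0.$$
Thus $\pi^+(b_j)=1-o(1)$. After step $j>m$, it follows that
$$\pi(a_0)\le(1-\zeta)^m+o(1),\qquad\pi(b_j)\le\zeta+(1-\zeta)^m+o(1).$$
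Apply (A1), (A2) and (A10) to the last $m$ steps:
$$e_n\ge\big(1-(1-\eta)^m\big)\big(\Delta+\gamma(1-\zeta)-\delta-2(1-\zeta)^m\big)-o(1)>1.$$

**Case (b).** Choose $1-\gamma<\Delta<\alpha\gamma$, and take two actions $a_0,b$, where $b$ costs $\Delta$. Repeat $\{a_0\}$ for as long as Lemma 5 requires, and finish with $B_n=A$. For small $\delta$,
$$\ell_n^+(b,a_0)\ge\alpha(\gamma-\Delta-2\delta)-(1-\alpha)(\Delta+\delta)-o(1)\ge\tfrac12(\alpha\gamma-\Delta).$$
Both $\pi_{n-1}$ and $\pi_n^+$ therefore give $b$ probability $1-o(1)$, and so does $\pi_n$. Since $\eta=1$, equations (A1), (A2) and (A10) give $e_n\ge\Delta+\gamma-\delta-o(1)>1$.

**Case (c).** Here $\lambda>1$ and $\alpha>0$. Take actions $a_0,b_1,\dots,b_m$, where $b_j$ costs $\gamma\alpha^j$, and let $n>m$. Put $a_0$ in every set, and put $b_j$ in exactly the last $j$ sets.

Then $h_n(a_0)\ge(1-\alpha^n)(\gamma-\delta)$ and $h_n(b_j)\ge(1-\alpha^j)(\gamma-\delta)$. By (A10),
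$$\phi_n\ge\gamma-\delta-\alpha^n-o(1).$$
For $1\le i\le n$, the action $b_{\min(i,m)}$ belongs to none of the first $n-i$ sets. Hence
$$\phi_{n-i}\le\gamma\alpha^{\min(i,m)}+\delta+M\alpha^{n-i}+o(1).$$
Substitute these bounds in (A7), using $e_0\ge0$ and $\phi_0\le M$. Let successively $\tau\to0$, $n\to\infty$, $\delta\to0$ and $m\to\infty$. By (A8), the resulting lower bound on $e_n$ tends to $\gamma\Gamma>1$. Some fixed $m,\delta,n$ therefore work for all small $\tau$. ∎

### A.5. Proof of Theorem 3

Multiplying $r,\tau,\sigma$ by one positive constant leaves the policies unchanged. It therefore suffices to construct an instance for one sufficiently small $\tau$.

The instance runs staggered copies of the sequence in Lemma 6. Each copy takes its input from the copy that has just finished. The policy in one further cell acts as a clock and decides which transitions dominate the data.

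#### Parameters

Take the costs from Lemma 6, and let $\bar\Delta\in(0,\gamma)$ be the largest. Choose the following in order.

1. Choose $p\in(0,1/4)$, small in terms of $\xi$.
2. Choose $\delta\le p$ below the tolerance of Lemma 6, with $2\delta<\gamma-\bar\Delta$ and $\vartheta:=4\delta/\bar\Delta\le(1-\alpha)^2/2$.
3. Choose an integer $L$ such that $\delta':=16/(L\zeta^4)<1/2$ and $3\delta'/(p(1-2\delta'))\le\delta/M$.
4. Let $\tau$ be small, and let $N=\Theta(1/\tau)$ be even. Require $N>n$, and require $N/2$ to exceed the time in Lemma 5 for cost $\bar\Delta$.

Prepend empty sets to the sequence of Lemma 6 and rename it $B_1,\dots,B_N$. In particular, $B_1=\emptyset$. Put $t=\zeta-\zeta^2/2$.

#### Construction

There are *layers* $1,\dots,2N$. Define $\operatorname{next}(k)=k+1$ for $k<2N$ and $\operatorname{next}(2N)=N+1$. Put $k_1=1$ and $k_{K+1}=\operatorname{next}(k_K)$, so that $k_K\equiv K\pmod N$.

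Each layer has one state in each of the following cells:

- *ring cells* $R_0,\dots,R_{N-1}$, indexed modulo $N$, with the actions and costs of Lemma 6;
- a cell $W$ with actions $a_0,b$ and costs $0,\bar\Delta$;
- a *clock cell* $Z$ with actions $1,\dots,2N$, all of cost zero.

There are also an absorbing sink and a line $y_0\to y_1\to\dots\to y_N\to\text{sink}$. These states are singleton cells with one action. The *source* of layer $k$ is $y_0$ if $k\le N$. Otherwise it is that layer's state in $R_{k-1}$.

Transitions in layer $k$ are as follows. Every transition not specified goes to the sink.

- In $R_j$, for $0\le j<N$ with $j<k$, the actions in $B_i$ lead to the source. Here $i\in\{1,\dots,N\}$ satisfies $i\equiv k-j\pmod N$.
- In $W$, action $a_0$ leads to the source.
- In $Z$, each action other than $\operatorname{next}(k)$ leads to the layer's $W$-state if $k>N$. If $k\le N$, each such action leads to $y_0$ with probability $\bar\Delta$.

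A trajectory begins with $L+1$ *routing states*. They belong to $Z$ and record the actions taken so far. The trajectory then enters a *dispatch state*, which records all $L+1$ actions. The dispatch states form one cell with one action.

The *selected layer* $k$ is the least action whose frequency among the first $L$ actions is at least $t$. If there is none, $k=1$. Let $b'$ be the last routing action. The dispatch state moves within layer $k$ as follows.

| Probability | Destination |
|---|---|
| $p$ | the $Z$-state |
| $p$ | the $W$-state |
| $p$ | a uniformly random ring state |
| $p$ | the state in $R_{b'-1}$ |
| $1-4p$ | the $W$-state if $k$ is odd, the sink if $k$ is even |

Since $B_1=\emptyset$, a source in the ring leads only to the sink. No state other than the sink is visited twice.

In each cell let $\bar\pi\propto\exp(-\Delta/\tau)$. Give $y_N$ reward $\gamma^{-N}$, and elsewhere set
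$$r(s,a)=\tau\log\bar\pi(a|s)-\gamma P(y_0|s,a).$$
The Bellman equation is solved by $V^*(y_i)=\gamma^{-i}$ and $V^*=0$ elsewhere. Off the line, $Q^*=\tau\log\bar\pi$. The instance is therefore realizable, and (A9) is an equality.

#### Bounds valid at every iteration

Along the line, $e_0(y_i)=\gamma^{-i}$. Equations (A1) and (A9) give $0\le e_K(y_i)\le\gamma^{-i}$, with equality on the right when $i+K\le N$. The error at the sink is always zero.

States in the ring and in $W$ lead only to the ring, to $y_0$, or to the sink. Since $\gamma M+2=M$, induction using (A1), (A2), (A4) and (A10) gives
$$0\le e_K\le M,\qquad\operatorname{sp}x_K\le M\qquad\text{in all ring cells and in }W.$$

#### The induction

We prove the following statements for every $K\ge1$.

**(I$_K$)** The source of layer $k_K$ has error $e_{K-1}\ge1$. If $K>N$, then $|e_{K-1}(W)-\bar\Delta|\le2\delta$.

**(II$_K$)** Every $b\ne k_K$ has $\pi_{K-1}(b|Z)\le t-\zeta^2/4$. If $K>1$, then $\pi_{K-1}(k_K|Z)\ge t+\zeta^2/4$.

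Both hold for $K=1$. Assume that they hold up to $K$. All $o(1)$ terms below are uniform in $K$.

**Step 1: layer $k_K$ dominates the regression.** Write $\pi=\pi_{K-1}(\cdot|Z)$. By Chebyshev's inequality, an action $b\ne k_K$ reaches frequency $t$ with probability at most $\delta'\pi(b)$. If $K>1$, action $k_K$ misses that frequency with probability at most $\delta'$. A wrong layer is thus selected with probability at most $2\delta'$. A particular wrong layer $b>N$ is selected with probability at most $\delta'\pi(b)$.

Measure occupancy in units of $(1-\gamma)\gamma^{L+2}$, and put $\chi_j=\pi\{b:b-1\equiv j\pmod N\}$. The last routing action is independent of the selected layer. The correct layer therefore contributes at least
$$(1-2\delta')\,p\,(1/N+\chi_j)$$
to $R_j$. Wrong layers contribute at most $2\delta'(1/N+\chi_j)$ directly from dispatch. They reach $R_j$ later only when it contains their source, which contributes at most $\delta'\chi_j$ more.

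By the choice of $L$, wrong layers carry at most a fraction $\delta/M$ of the weight of $R_j$. The same holds in $W$, where the correct and wrong contributions are at least $(1-2\delta')p$ and at most $2\delta'$.

**Step 2: the error is reproduced.** By Step 1, (I$_K$) and (A9), each ring input follows the set prescribed by layer $k_K$, with tolerance $\delta$. The input in $W$ follows $\{a_0\}$.

If $K<N$, the next source is $y_0$, whose error is one. If $K\ge N$, the next source lies in $R_K$. That cell has just completed $B_1,\dots,B_N$, so its error is at least one by Lemma 6.

In $W$, Lemma 5, (A2) and (A10) give
$$\bar\Delta-o(1)\le f_i(\pi_i)\le\bar\Delta+\delta+o(1)\qquad(N/2<i\le K).$$
Hence (A1) gives $|e_K(W)-\bar\Delta|\le2\delta$ when $K\ge N$. This proves (I$_{K+1}$).

**Step 3: the clock advances.** Call $k_{i+1}$ the action *due* at iteration $i$. At a routing state, neither the reward nor the next cell depends on the action. Routing states therefore contribute nothing to differences of $q_i(Z,\cdot)$.

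The layer states carry a fraction $\theta>0$ of the weight of $Z$, and $\theta$ depends only on $p,L,\gamma$. Put $G=\theta\gamma\bar\Delta$. By Step 1, (I$_i$) and (A9), for all $i\le K$,
$$\big|q_i(Z,b)-q_i(Z,a)-G\,(\mathbf 1_{b\text{ due}}-\mathbf 1_{a\text{ due}})\big|\le4\theta\gamma\delta=\vartheta G.\tag{A11}$$

Let $a$ be due at $K$, and let $b\ne a$. Let $K'$ be the previous iteration at which $a$ was due, or zero if there is none. Then $\ell_{K'}(b,a)\le0$, by (II$_{K'+1}$) or by uniformity of $\pi_0$. Between $K'$ and $K$, action $b$ is due at most once. Each $\ell_i$ lies between $\ell_{i-1}$ and $\ell_i^+$, so (A3) and (A11) give
$$\ell_{K-1}(b,a)\le(1-\alpha+\vartheta)G.$$
Consequently,
$$\ell_K^+(b,a)\le\alpha(1-\alpha+\vartheta)G-(1-\alpha)(1-\vartheta)G\le-\tfrac12(1-\alpha)^2G.$$
Since $G$ is independent of $\tau$ and there are $O(1/\tau)$ actions, $\pi_K^+(a|Z)=1-o(1)$. The same argument applies to every earlier iteration. Now expand
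$$\pi_K=(1-\zeta)^K\pi_0+\sum_{i=0}^{K-1}\zeta(1-\zeta)^i\pi_{K-i}^+.$$
An action is due at most once in any $N$ consecutive iterations. Thus $\pi_K(a|Z)\ge\zeta-o(1)$, and every other action has probability at most $\zeta(1-\zeta)+o(1)$. This proves (II$_{K+1}$) and completes the induction.

#### The return

Put $\Lambda=(1-\gamma)\gamma^{L+2}\bar\Delta$, which is independent of $\tau$. By (1) and (A10), the loss of any stationary policy is within $\tau\log(2N)=o(1)$ of its expected normalized discounted cost.

A trajectory dispatched to the ring pays at most $2\bar\Delta$. Any other trajectory pays at most $\bar\Delta$. Hence
$$\mathcal R\le(1+2p)\Lambda+o(1).$$

Let $K\ge N$. The policy $\pi_K$ selects layer $k_{K+1}$ with probability at least $1-\delta$, and plays $b$ in $W$ with probability $1-o(1)$. If $K$ is even, that layer is odd, and
$$J(\pi^*)-J(\pi_K)\ge(1-\delta)(1-3p)\Lambda-o(1).$$
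This is also a lower bound on $\mathcal R$. If $K$ is odd, that layer is even, and
$$J(\pi^*)-J(\pi_K)\le(6p+2\delta)\Lambda+o(1).$$
Since $\delta\le p$, taking $p$ and then $\tau$ sufficiently small proves the theorem. ∎
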